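# The Limits of Targeted Information Release for Decentralized Energy Storages

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Yang and Zhang (2017) advise an aggregator to give its market forecast to an exclusive list of competing energy storages. We determine how far this advice can be improved. Consider $n$ heterogeneous storages in a multi-period Cournot market with linear prices, quadratic costs and exogenous information. We compare aggregate profit under the best information policy with aggregate profit under the best fixed list.

Without power and energy limits, the worst-case ratio is $(\frac12+o(1))\ln n$. With such limits, it is $(\frac12+o(1))\sqrt{n\ln n}$. The upper bounds hold for every horizon, all square-integrable shocks and arbitrary private forecasts. The matching examples use time-varying parameters and horizons that grow with $n$. Gaps of order $\ln n$ (with one-period outages) and $\sqrt n$ (with limits) remain when the forecast is a single Gaussian variable and the list may change over time.

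## 1 Introduction

A storage uses price forecasts to decide when to buy and when to sell. If many storages act on the same forecast, they remove the price spread that it predicts. An aggregator who wants them to be profitable therefore has a reason to ration its forecast.

He, Yang and Zhang (2017), hereafter HYZ, study a simple form of rationing called *targeted information release*. The storages on a list receive the forecast, and the others do not. For two periods and identical storages with price slopes $\gamma^t$ and cost coefficients $\varepsilon^t$, they find the best list size to be
$$m=1+\frac{2(\varepsilon^1+\varepsilon^2)}{\gamma^1+\gamma^2}.$$
They leave open the exact treatment of many periods with heterogeneous storages, as well as power and energy limits.

An aggregator has many other options. It can rotate the recipients, publish coarse alerts, or send private messages with correlated errors. This raises two questions:

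- By what factor can an arbitrary information policy outperform the best targeted release?
- Do the storages' physical limits change the answer?

We answer both, including the leading constants. Without limits, the largest possible factor is $(\frac12+o(1))\ln n$. It is attained asymptotically in the multi-period Gaussian model of HYZ, with costs that vary across storages and periods.

With time-varying power and energy limits, the largest factor is $(\frac12+o(1))\sqrt{n\ln n}$. The extremal market has rare price spikes, and its better policy is a *public* announcement. Thus the advice to keep forecasts exclusive can fail by a polynomial factor.

Section 2 reviews the literature, and Section 3 sets up the model. Section 4 characterizes equilibrium, and Section 5 gives the two sharp bounds. Section 6 lets the list change over time, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

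Cournot competition among storages is analyzed in deterministic markets by Contreras-Ocaña et al. (2015) and Cruise et al. (2016). Both find that competition erodes aggregate profit, and the latter includes capacity and rate constraints. Anunrojwong et al. (2024) and Jiang et al. (2026) bound the efficiency loss from strategic batteries. These papers take information as given. HYZ make it a policy variable, drawing on the targeted release of Zhou and Chen (2016).

In information design (Kamenica and Gentzkow 2011; Bergemann and Morris 2013), the closest results identify settings where targeted release is exactly optimal. Eliaz and Forges (2015) show this for a symmetric Cournot duopoly. Miyashita and Ui (2024, Proposition 7) show it for symmetric linear-quadratic-Gaussian games with a continuum of agents.

For asymmetric games, Miyashita and Ui (2023) give a semidefinite program when actions are scalar and unconstrained, and Smolin and Yamashita (2022) develop dual certificates. All of these models are static. We know of no earlier worst-case bound for targeted release that covers dynamic, heterogeneous or capacity-constrained fleets.

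We borrow several tools. The potential function goes back to Slade (1994) and Monderer and Shapley (1996), and its use under incomplete information to Radner (1962) and Ui (2009). Harmonic averaging of marginal contributions appears in Hart and Mas-Colell (1989). Spreading equal value over many scales is the usual source of logarithmic gaps in unique coverage (Demaine et al. 2008). Noise that cancels across agents appears in Smolin and Yamashita (2022) and Miyashita and Ui (2023). The alert in Section 6 is a persuasion signal in the sense of Kamenica and Gentzkow.

## 3 Model

**Market structure.** Storages $i\in I=\{1,\dots,n\}$ trade in periods $t=1,\dots,L$. Storage $i$ sells $d_i^t$, and a negative value is a purchase. With $D^t=\sum_i d_i^t$, the price is
$$P^t=\theta^t-\gamma^tD^t,\qquad \theta^t=\beta^t+\eta^t,\qquad \gamma^t>0.$$
The shocks $\eta^t$ are square-integrable and otherwise arbitrary. This includes the Gaussian autoregression of HYZ.

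**Storage model.** Given cost coefficients $\varepsilon_i^t\ge0$, expected payoffs are
$$\pi_i(d)=\mathbb E\sum_t\big[P^td_i^t-\varepsilon_i^t(d_i^t)^2\big],\qquad \Pi(d)=\sum_i\pi_i(d).$$
The schedule $d_i$ must lie almost surely in a closed convex set $K_i\subseteq\{x\in\mathbb R^L:\sum_tx^t=0\}$ that contains $0$. Energy balance therefore holds on every path. It also follows that adding a common constant to all prices changes nothing.

We call a market *unlimited* if every $K_i$ is a linear subspace. HYZ take the whole hyperplane, and an outage in period $t$ adds the condition $x^t=0$. *Power limits* bound each trade from above and below, and *energy limits* bound the stored energy. Both may depend on the storage and the period.

**Information structure and sequence of events.** In period $t$, storage $i$ has its own information $\mathcal F_i^t$, such as past shocks and private forecasts. The aggregator has information $\mathcal G^t$. Both are filtrations.

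A *policy* consists of a random seed $\omega$, independent of the shocks and of all this information, and a message to each storage in each period. Period-$t$ messages are measurable with respect to $\mathcal G^t\vee\sigma(\omega)$. The aggregator commits to the policy. In every period, information and messages arrive, the storages trade, and the market clears.

*Targeted release to $J\subseteq I$* reveals $\mathcal G^t$ to the members of $J$ in every period and sends nothing to the others.

**Equilibrium concept.** A strategy is a square-integrable feasible schedule adapted to the storage's own information and messages. We use Bayesian-Nash equilibrium in these strategies, with no restriction to linear or symmetric ones. As in HYZ, information is exogenous: neither observations nor messages depend on past trades.

| Symbol | Meaning |
|---|---|
| $d^J$ | Equilibrium under targeted release to $J$ |
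| $\mathrm{TR}$ | Best profit from targeted release, $\max_J\Pi(d^J)$ |
| $\mathrm{OPT}$ | Supremum of equilibrium profit $\Pi$ over all policies |
| $H_n$ | $1+\frac12+\dots+\frac1n$ |

## 4 Model Analysis

### 4.1 Equilibrium under an Arbitrary Policy

For a process $x$, write $\|x\|^2=\mathbb E\sum_t\gamma^t(x^t)^2$ and $c_i(x)=\mathbb E\sum_t\varepsilon_i^t(x^t)^2$. Define
$$Q(d)=\|D\|^2+\sum_i\big(\|d_i\|^2+2c_i(d_i)\big),\qquad \Phi(d)=\mathbb E\sum_t\theta^tD^t-\tfrac12Q(d).$$
Expanding the squares gives
$$\pi_i(d)=\Phi(d)-\Phi(0,d_{-i}),\tag{1}$$
$$\Pi(d)=\Phi(d)-\tfrac12\|D\|^2+\tfrac12\sum_i\|d_i\|^2.\tag{2}$$
Let $\Delta=\Phi(d^I)-\Phi(d^\varnothing)$ be the gain in the potential $\Phi$ from informing everyone.

**Proposition 1.** *Every policy has a unique equilibrium $d$, which maximizes $\Phi$ over the strategy profiles available under that policy. Moreover:*

*(a) $\Phi(d)-\Phi(e)\ge\frac12Q(d-e)$ for every available profile $e$.*

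*(b) $\pi_i(d)\ge\|d_i\|^2+c_i(d_i)$ for every $i$.*

*(c) $\Phi(d^\varnothing)\le\Phi(d)\le\Phi(d^I)$ and $Q(d-d^\varnothing)+Q(d-d^I)\le2\Delta$.*

*In an unlimited market, (a) and (b) are equalities.*

Part (c) confines the outcome of every policy to one ball. That ball depends only on the two extreme lists, $\varnothing$ and $I$.

### 4.2 The Value of the Forecast

**Proposition 2.** *Let $J_m$ be a uniformly random list of size $m$. Then*
$$\Delta\le\sum_{m=1}^n\frac1m\,\mathbb E_{J_m}\Big[\sum_{i\in J_m}\pi_i(d^{J_m})\Big]\le H_n\,\mathrm{TR}.$$

So the ball can be large only if some list is profitable. In particular, $\mathrm{TR}=0$ implies $\mathrm{OPT}=0$. All ratios below refer to markets with $\mathrm{TR}>0$.

## 5 Operational Policy Analysis

### 5.1 Storages without Power and Energy Limits

**Proposition 3.** *In every unlimited market,*
$$\mathrm{OPT}\le\Big(1+\sqrt{H_n/2}\Big)^2\,\mathrm{TR}.$$
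*The supremum of $\mathrm{OPT}/\mathrm{TR}$ over unlimited markets with $n$ storages and any horizon is $(\frac12+o(1))\ln n$.*

*The lower bound holds with i.i.d. Gaussian shocks, public past shocks, no private forecasts and energy balance as the only constraint. In the same class with identical storages, the supremum is at least $H_n/4$.*

The loss arises because different periods call for different list sizes. A fixed list is too short in some periods and too long in others. The upper bound says that no use of noise, correlation or timing can create an asymptotically larger loss.

Our examples use exact forecasts. The payoff formulas of HYZ give such a forecast zero value, because they use $1/\sigma$ for its second moment in place of $1/\alpha+1/\sigma$. Here $\alpha$ and $\sigma$ are their prior and forecast precisions. This correction does not affect their optimal list size.

### 5.2 Storages with Power and Energy Limits

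**Proposition 4.** *In every market of Section 3,*
$$\mathrm{OPT}\le\big(\sqrt{nH_n}+4H_n\big)\,\mathrm{TR}.$$
*The supremum of $\mathrm{OPT}/\mathrm{TR}$ over markets with $n$ storages and any horizon is $(\frac12+o(1))\sqrt{n\ln n}$.*

*The lower bound holds with zero storage costs, time-varying power and energy limits, finitely many states, public past shocks and no private forecasts. The improving policy uses only public announcements.*

Limits create a second source of profit. A storage at its limit cannot sell more when the price rises, so it keeps the increase as a rent.

To see the size of this effect, suppose that $n$ small storages each sell $n^{-1/2}$ at a margin of $n^{-1/2}$. Together they earn $1$, yet a unit price increase gives them $\sqrt n$. The aggregator can cause such an increase by steering *other* storages to buy in that period. Competition among those buyers now helps, which is why a public announcement works.

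The constant $\frac12$ reflects a trade-off. Suppose the small storages earn a share $\mu^2$ of $\mathrm{TR}$. At most $1-\mu^2$ is then left for the recipients of the forecast, which limits how far prices can move. To leading order the ratio is at most $\mu\sqrt{1-\mu^2}\sqrt{n\ln n}$, and this is largest at an equal split.

## 6 Model Generalizations

The policies behind Propositions 3 and 4 release many separate forecasts and vary the audience over time. We now show that large gaps remain when this freedom is given to the benchmark too.

A *staggered release* fixes a date for each storage, possibly never, from which it receives the aggregator's information. Let $\mathrm{SR}\ge\mathrm{TR}$ be the best profit from staggered release. When there is only one forecast, this covers every deterministic time-varying list.

**Proposition 5.** *There is a constant $c>0$ such that the following markets exist for all large $n$. In each, the only uncertainty is one standard Gaussian shock, and there are no private forecasts.*

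*(a) An unlimited market with $O(\ln n)$ periods and $\mathrm{OPT}\ge c\ln n\cdot\mathrm{SR}$. The aggregator knows the final period's shock from the start. The storages are identical except that each has a one-period outage.*

*(b) A three-period market with time-varying power and energy limits and $\mathrm{OPT}\ge c\sqrt n\cdot\mathrm{SR}$. The improving policy is a single public bit.*

By Proposition 3, the order in (a) is optimal. Thus the optimality of targeted release in symmetric models with a scalar Gaussian state does not extend to storage fleets, even up to a constant factor. By Proposition 4, the order in (b) is within a factor $\sqrt{\ln n}$ of optimal.

## 7 Conclusion

For aggregate storage profit under exogenous information, the best fixed list can be improved by a factor of $(\frac12+o(1))\ln n$ without limits and $(\frac12+o(1))\sqrt{n\ln n}$ with them. No policy can do better. Without limits, exclusiveness is a fairly robust rule. With limits, it can matter far more to steer informed trades toward periods in which other storages are at capacity.

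We have not determined the exact worst case for staggered release, for identical storages or for a fixed horizon. Markets in which storages learn from clearing prices also remain open.

## References

Anunrojwong, J., S. Balseiro, O. Besbes and B. Xu (2024). Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685.

Bergemann, D. and S. Morris (2013). Robust predictions in games with incomplete information. *Econometrica* 81.

Contreras-Ocaña, J., M. Ortega-Vazquez and B. Zhang (2015). Cooperation and competition among energy storages. arXiv:1511.02201.

Cruise, J., L. Flatley and S. Zachary (2016). Impact of storage competition on energy markets. arXiv:1606.05361.

Demaine, E., U. Feige, M. Hajiaghayi and M. Salavatipour (2008). Combination can be hard: Approximability of the unique coverage problem. *SIAM Journal on Computing* 38.

Eliaz, K. and F. Forges (2015). Information disclosure to Cournot duopolists. *Economics Letters* 126.

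Hart, S. and A. Mas-Colell (1989). Potential, value, and consistency. *Econometrica* 57.

He, Q.-C., Y. Yang and B. Zhang (2017). Information management for decentralized energy storages under market uncertainties. arXiv:1702.07615.

Jiang, Z., X. Nie and S. Skoulakis (2026). The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Miyashita, M. and T. Ui (2023). LQG information design. arXiv:2312.09479, revised 2025.

Miyashita, M. and T. Ui (2024). On the Pettis integral approach to large population games. arXiv:2403.17605.

Monderer, D. and L. Shapley (1996). Potential games. *Games and Economic Behavior* 14.

Radner, R. (1962). Team decision problems. *Annals of Mathematical Statistics* 33.

Slade, M. (1994). What does an oligopoly maximize? *Journal of Industrial Economics* 42.

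Smolin, A. and T. Yamashita (2022). Information design in smooth games. arXiv:2202.10883.

Ui, T. (2009). Bayesian potentials and information structures: Team decision problems revisited. *International Journal of Economic Theory* 5.

Zhou, J. and Y.-J. Chen (2016). Targeted information release in social networks. *Operations Research* 64.

## Appendix. Proofs.

**Proof of Proposition 1.** The strategy sets are nonempty, closed and convex in $L^2$. The potential $\Phi$ is continuous and strongly concave, so it has a unique maximizer.

By (1), a profile $d$ is an equilibrium exactly when the first-order inequality for $\Phi$ holds in each storage's strategy. The available profiles form a product set. So this is equivalent to $\Phi'(d)(e-d)\le0$ for all available $e$, which says that $d$ maximizes $\Phi$.

Part (a) follows from
$$\Phi(e)=\Phi(d)+\Phi'(d)(e-d)-\tfrac12Q(e-d).$$
In an unlimited market, the linear term vanishes.

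For (b), let $q=\|d_i\|^2+c_i(d_i)$. Then $\pi_i(sd_i,d_{-i})=sA-s^2q$ for some $A$. This is maximized over $[0,1]$ at $s=1$, so $A\ge2q$. In an unlimited market it is maximized there over all of $\mathbb R$, so $A=2q$.

For (c), consider the policy that reveals both $\mathcal G^t$ and $\omega$ to everyone. Take any profile available under it, and average it over $\omega$. The result takes values in the sets $K_i$ by convexity. It is available under release to $I$ because $\omega$ is independent. Its potential is no lower by Jensen's inequality. Hence the equilibrium of this policy is $d^I$.

Now $d$ is available under this policy, and $d^\varnothing$ is available under the original one. Two applications of (a) give
$$\Phi(d^I)-\Phi(d)\ge\tfrac12Q(d-d^I),\qquad \Phi(d)-\Phi(d^\varnothing)\ge\tfrac12Q(d-d^\varnothing).$$
These imply (c). $\square$

**Proof of Proposition 2.** For $i\in J$, the profile $(0,d^J_{-i})$ is available under release to $J\setminus\{i\}$. By (1),
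$$\Phi(d^J)-\Phi(d^{J\setminus\{i\}})\le\pi_i(d^J).$$
Put $\phi_m=\mathbb E_{J_m}\Phi(d^{J_m})$. Summing over $i\in J$ and averaging over lists of size $m$ gives
$$m(\phi_m-\phi_{m-1})\le\mathbb E_{J_m}\sum_{i\in J_m}\pi_i(d^{J_m}).$$
Divide by $m$ and sum over $m$. The second inequality holds because equilibrium payoffs are nonnegative. $\square$

Our examples contain *flat* periods, with $\gamma^t=0$. The next lemma transfers them to markets with positive slopes. It suffices because each example compares finitely many policies.

**Lemma 1.** *Fix a policy, and let $d$ be an equilibrium of a market with flat periods. Give those periods slope $s>0$ instead. As $s\to0$, the equilibrium profit tends to $\Pi(d)$.*

*Proof.* The new potential is $\Phi_s=\Phi_0-sG$, where
$$G(d)=\tfrac12\mathbb E\sum_{t\text{ flat}}\Big[(D^t)^2+\sum_i(d_i^t)^2\Big].$$
Let $d_s$ denote its maximizer. The first-order inequality holds at $d$, so Proposition 1(a) applies to $\Phi_0$. Together with $\Phi_s(d_s)\ge\Phi_s(d)$, it gives
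$$\tfrac12Q_0(d_s-d)\le\Phi_0(d)-\Phi_0(d_s)\le s\big(G(d)-G(d_s)\big).$$
Thus $G(d_s)\le G(d)$ and $\Phi_s(d_s)\to\Phi_0(d)$. The trades in non-flat periods converge in $L^2$. Flat periods contribute $O(s)$ to the squared norms in (2), so (2) gives the claim. $\square$

**Proof of Proposition 3.**

*Upper bound.* Let $M(u)=\sum_i(\|u_i\|^2+c_i(u_i))$. Then $\sqrt M$ is a norm and $M\le Q$. By Proposition 1(b), $\Pi=M$ at every equilibrium. By Proposition 1(a), $Q(d^I-d^\varnothing)=2\Delta$.

Let $d$ be the equilibrium of any policy, and put $\bar d=(d^\varnothing+d^I)/2$. The parallelogram law and Proposition 1(c) give
$$Q(d-\bar d)=\tfrac12\big[Q(d-d^\varnothing)+Q(d-d^I)\big]-\tfrac14Q(d^I-d^\varnothing)\le\Delta/2.$$
By convexity, $M(\bar d)\le\mathrm{TR}$. The triangle inequality and Proposition 2 now yield
$$\sqrt{\Pi(d)}\le\sqrt{M(\bar d)}+\sqrt{\Delta/2}\le\big(1+\sqrt{H_n/2}\big)\sqrt{\mathrm{TR}}.$$

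*The market for the lower bound.* Let $N=\lceil n/\ln n\rceil$. There is one period for each pair $(k,i)\in\{1,\dots,N\}\times I$, followed by a flat period with zero costs. The intercept $\beta^t$ is constant, and the shocks are i.i.d. $\mathcal N(0,1)$. Storages see past shocks, and the aggregator also sees the current shock.

In period $(k,i)$ the slope is $\gamma=k+1$. Storage $i$, the *specialist*, has zero cost. Every other storage has $\varepsilon=(k^2-1)/2$, so that
$$\gamma+2\varepsilon=\gamma k,\qquad \gamma+\varepsilon=\gamma(k+1)/2.$$

The last trade is fixed by energy balance, and the last shock is independent of it. Hence the earlier periods are separate Cournot games with margin $p=\eta-\gamma D$. In each, an informed storage $j$ trades $d_j=p/(\gamma+2\varepsilon_j)$ and earns $(\gamma+\varepsilon_j)\mathbb E d_j^2$. An uninformed storage trades zero, since $p$ has conditional mean zero for it.

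*Targeted release.* Take a list of size $m\ge1$; the empty list earns nothing. If the specialist is not on the list, each recipient trades $\eta/(\gamma(m+k))$. The period's profit is then
$$\frac{m}{2(m+k)^2}.\tag{3}$$
If the specialist is on the list, then $p=k\eta/(2k+m-1)$. The period's profit is
$$\frac{k^2/(k+1)+(m-1)/2}{(2k+m-1)^2}\le\frac{k+m/2}{(m+k)^2}\le\frac1{4m}+\frac{m}{2(m+k)^2}.$$
The second case occurs in $mN$ periods. Since $\sum_{k\ge1}m/(m+k)^2\le1$, we get $\mathrm{TR}\le n/2+N/4$.

*A better policy.* In each period, inform only the specialist. It earns $1/(4(k+1))$, so the total is $n(H_{N+1}-1)/4$. The ratio is therefore at least
$$\frac{H_{N+1}-1}{2+N/n}=\big(\tfrac12-o(1)\big)\ln n.$$

*Identical storages.* Use one period for each $k=1,\dots,n$, with no specialists, followed by the flat period. By (3), $\mathrm{TR}\le\frac12$. Informing $k$ storages in period $k$ earns $\sum_k1/(8k)=H_n/8$.

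Lemma 1 completes both lower bounds. $\square$

**Proof of Proposition 4.**

*Step 1: the bound for every $n$.* Multiply $\theta,\gamma,\varepsilon$ by a common factor so that $\mathrm{TR}=1$. Then $\Delta\le H_n$. Write $S(u)=\sum_i\|u_i\|^2$. By Proposition 1(b), $S(d^J)\le1$ for every $J$.

Let $d$ be the equilibrium of any policy. By Proposition 1(c), some $\hat d\in\{d^\varnothing,d^I\}$ satisfies $Q(d-\hat d)\le\Delta$. Therefore
$$\Phi(d)-\Phi(\hat d)\le\Delta,\qquad \tfrac12\big(\|\hat D\|^2-\|D\|^2\big)\le\|\hat D\|\sqrt\Delta,\qquad \tfrac12\big(S(d)-S(\hat d)\big)\le\sqrt\Delta+\tfrac\Delta2.$$
Substituting into (2), and using $\Pi(\hat d)\le1\le H_n$, gives
$$\Pi(d)\le\|\hat D\|\sqrt\Delta+4H_n.\tag{4}$$
By Cauchy–Schwarz, $\|\hat D\|=\mu\sqrt n$ for some $\mu\in[0,1]$. This proves the first claim.

*Step 2: the leading constant.* Let $\tau=H_n^{-1/2}+(2H_n/n)^{1/2}$, and take any list with $|J|\le n/H_n$. Proposition 1(c), applied to $d^J$, gives $\|D^J-\hat D\|\le\sqrt{2H_n}$. Cauchy–Schwarz gives $\|\sum_{i\in J}d_i^J\|\le\sqrt{n/H_n}$. Hence
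$$\Big\|\sum_{i\notin J}d_i^J\Big\|\ge(\mu-\tau)\sqrt n.$$
By Proposition 1(b) and Cauchy–Schwarz, the storages outside $J$ earn at least $\max(\mu-\tau,0)^2\ge\mu^2-2\tau$. Those in $J$ therefore earn at most $1-\mu^2+2\tau$.

Use this bound in Proposition 2 for $m\le n/H_n$, and use the bound $1$ for larger $m$. We obtain
$$\Delta\le(1-\mu^2+2\tau)H_n+1+\ln H_n.$$
Since $\mu^2(1-\mu^2)\le\frac14$, it follows that $\|\hat D\|^2\Delta\le(\frac14+o(1))nH_n$, uniformly over markets and policies. Then (4) gives the asymptotic upper bound.

*Step 3: the market for the lower bound.* Let $n$ be large and $\ell=\lceil\ln n\rceil$. There are $N=\lfloor n/\ell\rfloor$ *traders*, $\ell^3$ *reserves* and $n_0=n-N-\ell^3$ *incumbents*. All storage costs are zero.

There is one five-period day for each $k=\ell^2,\dots,N$. Every storage is empty between days. Put
$$w_k=\frac1{k+1},\qquad W=\sum_kw_k=(1-o(1))\ln n,\qquad \kappa=(n_0W)^{-1/2}.$$
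Each day has two spike events $A_2\subset A_3$, with probabilities $1/\ell$ and $2/\ell$. Different days are independent. Storages see past shocks, and the aggregator also sees the current shock.

Prices on day $k$ are $w_k$ times those in the table. The power limits forbid all trades that are not listed.

| Period | Price | Permitted trades |
|---|---|---|
| 1 | $4-\kappa$ | Each incumbent buys at most $\kappa$ |
| 2 | $2\ell\,\mathbf 1_{A_2}$ | Traders buy |
| 3 | $2\ell\,\mathbf 1_{A_3}+n_0\kappa-D^3$ | Incumbents sell; traders buy |
| 4 | $1$ | Each reserve buys at most $1$ |
| 5 | $1+\ell(1-D^5)$ | Reserves sell; each trader sells at most $1/k$ |

Days can be analyzed separately. We omit the factor $w_k$ until we add them up.

*Step 4: the form of the equilibria.* In the profiles below, every incumbent trades $\kappa$. If the traders buy a total of $Z\ge0$ in period 3, then $P^3=2\ell\mathbf 1_{A_3}+Z$. An incumbent's expected marginal payoff at $\kappa$ is
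$$\mathbb EP^3-P^1-\kappa=\mathbb EZ\ge0.$$
It chooses before anything about the day is known, so $\kappa$ is optimal. Its profit is $\kappa(\kappa+\mathbb EZ)$.

In each state, some number $m\ge0$ of *active* traders each trade $y$, and each reserve trades $f$. The active traders all buy in one period, at price $\lambda my$. Here $\lambda=0$ for period 2 and $\lambda=1$ for period 3.

We take $(y,f)$ to be the equilibrium of the resulting deterministic game between the active traders and the reserves. Its potential is strictly concave, so the equilibrium is unique and symmetric within each type. The marginal payoffs are
$$P^5-\ell y-\lambda(m+1)y\quad\text{for a trader},\qquad P^5-1-\ell f\quad\text{for a reserve}.\tag{5}$$
The reserves know the state by period 4, so their choices are available and optimal.

If $f=0$, then (5) gives $P^5\le1$. If $f>0$, it gives $P^5>1$. In that case $D^5<1$, so $f<\ell^{-3}$ is interior and $P^5=1+\ell f$. In both cases $P^5\le1+\ell^{-2}$, and the reserves together earn at most $\ell^{-2}$.

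At any quantity, a trader's marginal revenue in period 5 is at most $P^5+\ell/k\le2$. Hence:

$(\ast)$ A trader loses nothing by cancelling a purchase whose conditional expected price is at least $2$.

*Step 5: targeted release.* Suppose the list contains $m$ traders. Let them be active outside $A_2$, buying in period 2. Let no trader be active on $A_2$.

An uninformed trader expects a price of $2$ in period 2. It expects at least $2$ in period 3, whether or not $A_2$ occurred. By $(\ast)$, staying idle is optimal.

An informed trader is optimally idle on $A_2$, where both purchase prices spike. Outside $A_2$, energy is free in period 2 and has a nonnegative price in period 3. The trader's period-5 revenue function is the same throughout this event. So buying $y$ in period 2 is optimal, and we have an equilibrium with $Z=0$.

The traders earn at most $(m/k)(1+\ell^{-2})$ on day $k$. The days with $k\ge m/(1+1/\ell)$ therefore contribute at most
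$$(1+\ell^{-2})\sum_{k\ge m/(1+1/\ell)}\frac{m}{k(k+1)}\le(1+\ell^{-2})(1+1/\ell).$$

Now take a day with $m/k>1+1/\ell$ and $y>0$. By (5), $P^5\ge\ell y>0$, so $my<1+1/\ell$ and $y<1/k$. Thus $y$ is interior and $P^5=\ell y$. The traders earn at most $\ell my^2\le4\ell/m$. There are fewer than $m$ such days, each of weight at most $\ell^{-2}$. Together they contribute at most $4/\ell$.

Over all days, the reserves earn at most $W/\ell^2=o(1)$, and the incumbents earn $n_0\kappa^2W=1$. Hence
$$\mathrm{TR}\le2+o(1).$$

*Step 6: the public policy.* In period 3 of each day, announce whether $A_3$ has occurred. Send no other messages. Let all $N$ traders be active outside $A_3$, buying in period 3. Let none be active on $A_3$.

By $(\ast)$, a trader gains nothing from buying in period 2, or from buying in period 3 on $A_3$. Its remaining choice is optimal by construction. So this is an equilibrium.

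Let $Y=Ny$. If $Y<1$, then $y<1/N\le1/k$, and (5) gives $P^5\le Y+(\ell+1)y$. We also have $P^5\ge1$: this was shown above when $f>0$, and it follows from $D^5=Y<1$ when $f=0$. So in all cases $Y\ge1-(\ell+1)/N$.

It follows that $\mathbb EZ=(1-2/\ell)Y\ge1-o(1)$, uniformly in $k$. The incumbents earn at least
$$(1-o(1))\,n_0\kappa W=(1-o(1))\sqrt{n\ln n},$$
and all other payoffs are nonnegative. Step 5 and Lemma 1 finish the proof. $\square$

**Proof of Proposition 5.**

*(a) The market.* Let $r=\lfloor\frac13\log_2n\rfloor$. For large $n$, we can split the storages into groups $j=1,\dots,r$ of sizes $R_j\ge2r^24^r$. Group $j$ cannot trade in period $j$.

Each period $t\le r$ has price $-D^t$ and a common cost coefficient defined by
$$1+2\varepsilon^t=a_t:=4^{r-t}.$$
Period $r+1$ is flat and costless, with price $-z$, where $z\sim\mathcal N(0,1)$. The aggregator knows $z$ from the start.

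By energy balance, the margin in period $t\le r$ is $p^t=z-D^t$. A profile is an equilibrium if, in each such period in which $i$ can trade,
$$\mathbb E[p^t\mid i\text{'s information in period }t]=a_td_i^t.\tag{6}$$
Storage $i$ then earns $\frac12(a_t+1)\mathbb E(d_i^t)^2$ from that period.

*Staggered release.* Let $m_t$ storages be informed by period $t$, of which $e_t$ are outside group $t$. Those $e_t$ storages each trade $z/(a_t+e_t)$, and the rest trade zero. With $x_t=e_t/a_t$, the period's profit is at most
$$\frac{x_t}{(1+x_t)^2}\le\min(x_t,1/x_t).$$

Split the periods into two classes according to whether $e_t\ge m_t/2$. Take $t<t'$ in the same class.

- If the inequality holds in that class, then $e_{t'}\ge m_{t'}/2\ge e_t/2$.
- If it fails, then $e_{t'}\ge m_t-e_t>e_t$, because the informed members of group $t$ can trade in period $t'$.

Since $a_{t'}\le a_t/4$, both cases give $x_{t'}\ge2x_t$. Each class therefore contributes at most $4$, by summing two geometric series. So $\mathrm{SR}\le8$.

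*A better policy.* Draw independent standard normals $\zeta_1,\dots,\zeta_r$, and put $v=z-\sum_s\zeta_s$. We will make the total trade of group $j$ in period $t\ne j$ equal to
$$X_j^t=\frac34\zeta_j+\frac{3v+2\zeta_t}{4(r-1)}.$$
Summing over $j\ne t$ gives $D^t=(3z-\zeta_t)/4$. Hence $p^t=(z+\zeta_t)/4$, which is uncorrelated with $v$. With $b=1/(8(r-1))$, we have for $s,t\ne j$
$$\operatorname{Cov}(p^s,X_j^t)=b\,\mathbf 1_{\{s=t\}},\qquad \operatorname{Var}X_j^t=\frac{10+9(r-1)(r-2)}{16(r-1)^2}\le1.$$

The covariance matrix of $X_j=(X_j^t)_{t\ne j}$ thus has norm at most $r-1$. Since $bR_j/a_t\ge r-1$, the matrix
$$\Sigma_j=\operatorname{diag}\Big(\frac b{R_ja_t}\Big)_{t\ne j}-\frac{\operatorname{Cov}(X_j)}{R_j^2}$$
is positive semidefinite.

For the members $i$ of group $j$, draw independent vectors $g_i\sim\mathcal N(0,\Sigma_j)$, and let $\bar g_j$ be their average. In period 1, privately recommend the trades
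$$d_i=\frac{X_j}{R_j}+\sqrt{\frac{R_j}{R_j-1}}\,(g_i-\bar g_j).$$
These recommendations sum to $X_j$ over the group. Each has the diagonal covariance matrix $\operatorname{diag}(b/(R_ja_t))$. Moreover, $\operatorname{Cov}(p^s,d_i^t)=(b/R_j)\mathbf 1_{\{s=t\}}$ for $s,t\ne j$.

All variables are centered and jointly Gaussian, so $\mathbb E[p^t\mid d_i]=a_td_i^t$ for $t\ne j$. This is (6). Each period yields a profit of at least $(r-1)b/2=1/16$. The ratio to $\mathrm{SR}$ is thus at least $r/128$, and Lemma 1 gives (a).

*(b)* Let $\kappa=1/(2\sqrt{n-1})$, and let all storage costs be zero. There are $n-1$ incumbents with schedules $(-u,u,0)$, where $0\le u\le\kappa$. One trader starts half full and has schedules $(0,y,-y)$, where $|y|\le\frac14$. The prices are
$$P^1=-\kappa,\qquad P^2=z+(n-1)\kappa-D^2,\qquad P^3=0.$$
The aggregator learns $z\sim\mathcal N(0,1)$ in period 2.

Suppose all incumbents choose $u=\kappa$. The trader's best response $y$ is half its posterior mean of $z$, truncated to $[-\frac14,\frac14]$. An incumbent chooses in period 1, and its expected marginal payoff at $\kappa$ is $-\mathbb Ey$. Under the policies considered below, it has no information at that time. So this profile is an equilibrium whenever $\mathbb Ey\le0$. Each incumbent then earns $\kappa(\kappa-\mathbb Ey)$.

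Under staggered release, $y$ is zero or an odd function of $z$, so $\mathbb Ey=0$. The incumbents earn $\frac14$ in total, and the trader earns at most $\mathbb Ez^2/4=\frac14$. Thus $\mathrm{SR}\le\frac12$.

Now announce in period 2 only whether $z>1$. If $z>1$, the trader chooses $y=\frac14$. Otherwise it chooses $y=\frac12\mathbb E[z\mid z\le1]\approx-0.144$, which is within its limit. Hence
$$\mathbb Ey=\frac14\Pr(z>1)-\frac{e^{-1/2}}{2\sqrt{2\pi}}<-0.08.$$
The incumbents earn more than $0.08(n-1)\kappa=0.04\sqrt{n-1}$, and the trader's payoff is nonnegative. Lemma 1 gives (b). $\square$
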